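# A short proof of the oracle property for relative error-based variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Lin and Zhao (2016) stated an oracle property for the adaptive Lasso with the least product relative error loss. We give a short, self-contained proof. The second derivative of the loss is at least 2 everywhere, so one comparison of objective values gives the convergence rate. One linearization of the score then gives both sparsity and asymptotic normality. Under their conditions, with constants independent of the sample size $n$, we recover their theorem in full. We also show that these conditions keep the number $p$ of covariates bounded. The same proof covers diverging $p$ with $p^4/n\to0$, under their tuning rates, uniform eigenvalue bounds and bounded fourth moments. In that setting the limit theorem contains a bias term, which cannot in general be omitted.

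*Keywords:* Adaptive Lasso; Multiplicative regression; Oracle property; Relative error; Strong convexity

## 1. Introduction

Let positive responses follow the multiplicative model

$$Y_i=\exp(X_i^\top\beta_0)\,\varepsilon_i,\qquad i=1,\ldots,n,\tag{1}$$

with covariates $X_i\in\mathbb R^p$ and errors $\varepsilon_i>0$. Chen et al. (2010) estimated $\beta_0$ by adding the errors relative to the response and to its predictor. Chen et al. (2016) multiplied the two errors instead, which gives the smooth and convex least product relative error (LPRE) criterion. Hao et al. (2016), henceforth HLZ, combined this criterion with the adaptive Lasso of Zou (2006). For other relative error estimators with many or grouped covariates, see Xia et al. (2016), Liu et al. (2016) and Ding et al. (2018).

The main result of HLZ, their Theorem 2, asserts sparsity and asymptotic normality when $p$ may depend on $n$. The only proof known to us is theirs, which follows Fan and Peng (2004). It first traps the minimizer inside a shrinking sphere, then examines the signs of partial derivatives in a neighborhood, and finally expands the score of the reduced model. Each stage has its own expansion involving an array of third derivatives. Fixed dimension is treated separately, using Geyer (1994).

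We replace this by two scalar inequalities. First, the loss lies above a parabola on the whole real line, so the rate follows without localization. Second, its derivative has an explicit quadratic remainder, which is needed only at the estimator itself. The resulting single expansion gives sparsity on the inactive coordinates and normality on the active ones. No third-derivative array, uniform expansion, reduced-model estimator or argmin theorem is used, and fixed dimension is a special case.

The general devices are known. Comparing objective values is the usual basic inequality for the Lasso; see Bunea et al. (2007). Zou and Zhang (2009) used global curvature for least squares with a weighted penalty, and Huang and Zhang (2012) treated general convex losses through local curvature. Bounding a remainder by the second derivative is in the spirit of Bach (2010). Deriving sparsity from the optimality conditions follows Zou (2006) and the fixed-dimensional proof of HLZ. Our contribution is to exploit the global curvature of the LPRE loss, which makes the argument nearly as short as it is for least squares.

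HLZ do not say whether all the constants in their conditions are independent of $n$. If they are, we prove the theorem as stated. If the exponent in their exponential moment conditions may shrink with $n$, its normality assertion is false. We give a counterexample and prove a corrected version for diverging dimension.

Section 2 states the results, Section 3 examines growing dimension, and Section 4 concludes. The conditions of HLZ and the proofs are in the Appendix.

## 2. Methodology and main results

For each $n$, let $(X_i,\varepsilon_i)$ be independent copies of $(X,\varepsilon)$, where $X=(x_1,\ldots,x_p)^\top$. The law of this pair, $p$ and $\beta_0$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the positive semidefinite order. Put

$$\eta=\varepsilon^{-1}-\varepsilon,\qquad h=\varepsilon^{-1}+\varepsilon,\qquad\text{so that}\quad h^2=\eta^2+4,$$

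and

$$S=E(XX^\top),\qquad D=E(hXX^\top),\qquad V=E(\eta^2XX^\top).$$

Let $S_n,D_n,V_n$ be the corresponding sample averages, and let $W_n=n^{-1/2}\sum_i\eta_iX_i$.

The active set $\mathcal A=\{j:\beta_{0j}\ne0\}$ has size $s$, and $d_n=\min_{j\in\mathcal A}|\beta_{0j}|$. A subscript $\mathcal A$ selects a subvector or principal submatrix. If $\mathcal A$ is empty, set $d_n=\infty$ and disregard the normality statements.

Given an initial estimator $\widetilde\beta$ and a fixed $\gamma>0$, let $\omega_j=|\widetilde\beta_j|^{-\gamma}$. The estimator $\hat\beta$ minimizes

$$Z_n(\beta)=L_n(\beta)+\lambda_n\sum_{j=1}^p\omega_j|\beta_j|,\qquad
L_n(\beta)=\frac1n\sum_{i=1}^n\left\{Y_ie^{-X_i^\top\beta}+Y_i^{-1}e^{X_i^\top\beta}\right\}.\tag{2}$$

An infinite weight constrains its coefficient to be zero. Define

$$u=\sqrt n(\hat\beta-\beta_0),\qquad t_i=X_i^\top u/\sqrt n,\qquad g=\sqrt n\,\nabla L_n(\hat\beta),\qquad \mu_j=\sqrt n\lambda_n\omega_j,$$

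and $\mathbf t=(t_1,\ldots,t_n)^\top$. Minimality in the $j$th coordinate gives

$$|g_j|\le\mu_j,\qquad\text{and}\qquad g_j=-\mu_j\operatorname{sgn}(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0.\tag{3}$$

Thus $b_n=-g_{\mathcal A}$ measures the shrinkage applied to the active coefficients.

We use the following moment and rate conditions.

**(M)** For constants $0<c\le C<\infty$ independent of $n$,

$$E(\eta X)=0,\qquad D\succeq cI,\qquad cI\preceq V\preceq CI,\qquad \max_jE(hx_j)^4\le C.$$

**(R)** The initial estimator satisfies $\|\widetilde\beta-\beta_0\|_\infty=O_p(1/r_n)$, and

$$a_n:=\sqrt n\lambda_n/d_n^\gamma\to0,\qquad \sqrt n\lambda_nr_n^\gamma/\sqrt p\to\infty,\qquad p^4/n\to0.$$

The rates in (R) are those of HLZ, without their restriction $s=O(n^{1/6})$. Consistency at rate $r_n$ in the Euclidean norm implies the consistency required here.

The first result also applies to the unpenalized estimator, for which every $\mu_j$ is zero.

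**Lemma 1.** *Suppose that (M) holds, $p^2/n\to0$ and $\|\mu_{\mathcal A}\|=O_p(\sqrt p)$. Then $Z_n$ has a unique minimizer with probability tending to one, and $\|u\|+\|\mathbf t\|=O_p(\sqrt p)$.*

Fix $q$, and let $A_n$ be deterministic $q\times s$ matrices with $A_nA_n^\top\to G$, where $G$ is positive definite. The standardization in HLZ can be read with population or sample matrices, so we treat both:

$$T_n=A_nV_{\mathcal A}^{-1/2}D_{\mathcal A}u_{\mathcal A},\qquad
T_n^*=A_nV_{n\mathcal A}^{-1/2}D_{n\mathcal A}u_{\mathcal A}.$$

**Theorem 1** (*Fixed or Diverging Dimension*). *Under (M) and (R), the following hold.*

(a) *Sparsity: $P(\hat\beta_{\mathcal A^c}=0)\to1$.*

(b) *Asymptotic normality: $\|b_n\|=O_p(\sqrt s\,a_n)$, $T_n^*-T_n=o_p(1)$, and*

$$T_n+A_nV_{\mathcal A}^{-1/2}b_n\to N(0,G)\quad\text{in distribution}.$$

*In particular, $T_n$ and $T_n^*$ converge in distribution to $N(0,G)$ if $\sqrt s\,a_n\to0$.*

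Under the conditions of HLZ, listed in the Appendix, both (M) and $\sqrt s\,a_n\to0$ hold automatically.

**Theorem 2** (*Oracle Property*). *Suppose that (C1), (C2) and (C5) hold with constants independent of $n$, and that (R) holds. Then $p$ is bounded, and the following hold.*

(a) *Sparsity: $P(\hat\beta_{\mathcal A^c}=0)\to1$.*

(b) *Asymptotic normality: $T_n$ and $T_n^*$ converge in distribution to $N(0,G)$.*

*If $\beta_0$ does not depend on $n$, then also $P(\{j:\hat\beta_j\ne0\}=\mathcal A)\to1$.*

**Remark.** This contains Theorem 2 of HLZ, whose further assumptions (C3), (C6) and $s=O(n^{1/6})$ are not needed. For a fixed model, the choices $r_n=\sqrt n$ and $A_n=D_{\mathcal A}^{-1}V_{\mathcal A}^{1/2}$ give their Theorem 1.

## 3. Growing dimension

Theorem 2 shows that uniform versions of (C2) and (C5) exclude $p\to\infty$. For a fixed error distribution, relaxing (C2) alone does not help.

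**Proposition 1.** *If the law of $\varepsilon$ and the constants in (C5) and (C6) do not depend on $n$, then $p$ is bounded.*

Condition (M) has no such defect. For example, it holds in every dimension for standard normal covariates with an independent standard log-normal error.

One could instead admit growing dimension by letting the exponent $\delta$ in (C2) and (C6) shrink with $n$. The next example shows that the uncorrected normal limit then fails.

**Example.** Let $s=\lfloor n^{1/6}\rfloor$ and $p=2s$, with every active coefficient equal to 1. Let the $x_j$ be independent uniform signs. Independently, let $\varepsilon$ equal $2$ or $1/2$ with equal probabilities. Then $D=(5/2)I$ and $V=(9/4)I$, and (M), (C1), (C3) and (C5) hold uniformly. With $\delta=p^{-1/2}$, the expectations in (C2) and (C6) equal $5e/2$ and $9e/4$.

Take $\gamma=1$ and let $\widetilde\beta$ be the unpenalized estimator. By Lemma 1 we may take $r_n=\sqrt{n/p}$. For any $\lambda_n$ satisfying (R), both $\widetilde\beta_j$ and $\hat\beta_j$ tend to 1 in probability, uniformly over $\mathcal A$. Hence (3) gives $b_{nj}=a_n\{1+o_p(1)\}$ uniformly. For $A_n=s^{-1/2}(1,\ldots,1)$, Theorem 1 yields

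$$T_n+\tfrac23\sqrt s\,a_n\{1+o_p(1)\}\to N(0,1).$$

So in this model $T_n\to N(0,1)$ if and only if $\sqrt s\,a_n\to0$. The choice $\lambda_n=n^{-1/2}s^{-1/4}$ satisfies (R), because

$$a_n=s^{-1/4}\to0,\qquad \sqrt n\lambda_nr_n/\sqrt p=\sqrt n/(2s^{5/4})\to\infty.$$

Nevertheless, $T_n$ and $T_n^*$ tend to $-\infty$ in probability.

Corrections of this kind are familiar from other models. The limit theorem of Fan and Peng (2004) retains a penalty bias, and Condition (A6) of Zou and Zhang (2009) includes $\sqrt p\,a_n\to0$ in our scaling.

## 4. Concluding remarks

The proof rests on two facts about the loss, inequalities (5) and (7) below. The first gives the rate, and the second gives the expansion from which both oracle conclusions are read off. The full condition $p^4/n\to0$ is needed only for that expansion, and we do not claim that it is optimal. Data-driven choices of $\lambda_n$ are not covered.

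## Appendix

In our notation, the conditions of HLZ are as follows. We give the name $K$ to the finite bound in (C2), and count $\delta$ and $K$ among the constants.

- (C1) $E(\eta\mid X)=0$.
- (C2) $E(he^{\delta\|X\|})\le K<\infty$ for some $\delta>0$.
- (C3) $D$ is positive definite.
- (C4) $E(h\|X\|^3e^{\delta\|X\|})<\infty$ for some $\delta>0$.
- (C5) The eigenvalues of $V$ lie in $(c_1,c_2)$ with $c_1>0$. For all $j,k$, $E(\eta^4x_j^2x_k^2)<c_3$ and $E(\eta^2x_j^2x_k^2)<c_4$.
- (C6) For some $\delta>0$ and all $j,k,l$, $E(\eta^2x_j^2x_k^2x_l^2e^{\delta\|X\|})<c_5$.

**Proof of Lemma 1.** By (M) and the Cauchy–Schwarz inequality, $E(h^4\|X\|^4)\le Cp^2$. Also $E\|W_n\|^2=\operatorname{tr}V\le Cp$. Markov's inequality therefore gives

$$\|W_n\|=O_p(\sqrt p),\qquad
\Big\|\frac1n\sum_iw_iX_iX_i^\top-E(wXX^\top)\Big\|=O_p\Big(\frac p{\sqrt n}\Big)\tag{4}$$

for each of $w=1,h,\eta^2,h^2$. For the second bound, note that $0\le w\le h^2$, so the expected squared Frobenius norm is at most $Cp^2/n$.

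For a unit vector $v$, put $\sigma=v^\top Sv$. Since $h^2=\eta^2+4$,

$$c^2\le(v^\top Dv)^2\le\sigma\,E\{h^2(v^\top X)^2\}\le\sigma(C+4\sigma).$$

Thus the eigenvalues of $S$ are bounded away from zero. By (4), there is a constant $\kappa>0$ such that, with probability tending to one, $S_n\succeq\kappa I$ and $\mu_{\mathcal A}$ is finite. We work on this event.

Write $nL_n(\beta)=\sum_i\ell_i\{X_i^\top(\beta-\beta_0)\}$, where $\ell_i(t)=\varepsilon_ie^{-t}+\varepsilon_i^{-1}e^t$. Because $\ell_i''=\ell_i\ge2$,

$$\ell_i(t)\ge\ell_i(0)+\eta_it+t^2\qquad\text{for every real }t.\tag{5}$$

Likewise $\nabla^2L_n\succeq2\kappa I$ everywhere, so $Z_n$ has a unique minimizer. Insert (5) into $Z_n(\hat\beta)\le Z_n(\beta_0)$ and discard the nonnegative penalty on $\mathcal A^c$. This gives

$$\kappa\|u\|^2\le u^\top S_nu=\|\mathbf t\|^2\le-W_n^\top u+\sum_{j\in\mathcal A}\mu_j|u_j|\le(\|W_n\|+\|\mu_{\mathcal A}\|)\,\|u\|.$$

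Hence $\|u\|=O_p(\sqrt p)$, and then $\|\mathbf t\|^2=O_p(p)$. ∎

**Proof of Theorem 1.** Taking the ratio of the two tuning conditions in (R) shows that $r_nd_n\to\infty$. So $\min_{j\in\mathcal A}|\widetilde\beta_j|\ge d_n/2$ with probability tending to one, while $\max_{j\notin\mathcal A}|\widetilde\beta_j|=O_p(1/r_n)$. Therefore

$$\|\mu_{\mathcal A}\|=O_p(\sqrt s\,a_n),\qquad \min_{j\notin\mathcal A}\mu_j/\sqrt p\to\infty\ \text{ in probability}.\tag{6}$$

In particular Lemma 1 applies, and $\|b_n\|=O_p(\sqrt s\,a_n)$ by (3).

*The expansion.* Let $M_n=\sum_ih_i^2\|X_i\|^4$. Its expectation is at most $Cnp^2$, so

$$\max_it_i^4\le M_n\|u\|^4/n^2=O_p(p^4/n)=o_p(1).$$

For $|t|\le1$ we have $0\le e^t-1-t\le t^2$, and hence

$$|\ell_i'(t)-\eta_i-h_it|=\left|\varepsilon_i^{-1}(e^t-1-t)-\varepsilon_i(e^{-t}-1+t)\right|\le h_it^2.\tag{7}$$

Now $g=n^{-1/2}\sum_i\ell_i'(t_i)X_i$ and $D_nu=n^{-1/2}\sum_ih_it_iX_i$. Thus, with probability tending to one,

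$$\|g-W_n-D_nu\|\le\frac1{\sqrt n}\sum_ih_i\|X_i\|t_i^2\le\frac{\|u\|}n\sum_ih_i\|X_i\|^2|t_i|\le\frac{\|u\|\,\|\mathbf t\|\sqrt{M_n}}n.$$

The right side is $O_p(p^2/\sqrt n)$. So, in Euclidean norm,

$$g=W_n+D_nu+o_p(1).\tag{8}$$

*Part (a).* By the Cauchy–Schwarz inequality, (4) with $w=h^2$, and $E(h^2x_j^2)\le\sqrt C$,

$$\|D_nu\|_\infty\le\|\mathbf t\|\max_j\Big(\frac1n\sum_ih_i^2x_{ij}^2\Big)^{1/2}=O_p(\sqrt p).$$

Then (8) gives $\|g\|_\infty=O_p(\sqrt p)$. By (6), with probability tending to one, $|g_j|<\mu_j$ for all $j\notin\mathcal A$. By (3), all these coefficients are zero.

*Part (b).* When $u_{\mathcal A^c}=0$, the active coordinates of (8) read

$$D_{n\mathcal A}u_{\mathcal A}+b_n=-W_{n\mathcal A}+o_p(1).\tag{9}$$

By (4) and Lemma 1, replacing $D_{n\mathcal A}$ by $D_{\mathcal A}$ changes the left side by $O_p(p^{3/2}/\sqrt n)=o_p(1)$. The matrices $B_n=A_nV_{\mathcal A}^{-1/2}$ have bounded norm, so

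$$T_n+B_nb_n=-\sum_in^{-1/2}\eta_iB_nX_{i\mathcal A}+o_p(1).$$

The summands are independent and centered, with total covariance $A_nA_n^\top\to G$. The fourth moments of their norms sum to at most $\|B_n\|^4Cp^2/n\to0$. Lyapunov's central limit theorem gives the limit $N(0,G)$.

It remains to compare $T_n^*$ with $T_n$. For symmetric $P,Q\succeq mI$ with $m>0$,

$$\|P^{-1/2}-Q^{-1/2}\|=\Big\|\frac2\pi\int_0^\infty(P+y^2I)^{-1}(Q-P)(Q+y^2I)^{-1}\,dy\Big\|\le\frac{\|P-Q\|}{2m^{3/2}}.$$

So (4) gives $\|V_{n\mathcal A}^{-1/2}-V_{\mathcal A}^{-1/2}\|=O_p(p/\sqrt n)$. Also $\|D_{n\mathcal A}u_{\mathcal A}\|=O_p(\sqrt p)$ by (9). Hence

$$T_n^*-T_n=A_n(V_{n\mathcal A}^{-1/2}-V_{\mathcal A}^{-1/2})D_{n\mathcal A}u_{\mathcal A}+B_n(D_{n\mathcal A}-D_{\mathcal A})u_{\mathcal A}=O_p(p^{3/2}/\sqrt n)=o_p(1).\qquad∎$$

**Proof of Theorem 2.** We show that $p$ is bounded and that (M) holds. Let $0\le U\le\|X\|$. Hölder's inequality, $|\eta|\le h$, (C2) and (C5) give

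$$\{E(\eta^2U^2)\}^3\le E(h)\,E(\eta^4U^4)\,E(hU^2)\le Kc_3p^2\,E(hU^2).$$

Taking $U=\|X\|$ yields $(c_1p)^3\le Kc_3p^2\cdot2K/\delta^2$, so $p$ is bounded. Taking $U=|v^\top X|$ for a unit vector $v$ yields $v^\top Dv\ge c_1^3/(Kc_3p^2)$, which is therefore bounded away from zero.

Next, $E(hx_j)^4\le2E(\eta x_j)^4+32E(x_j^4)$ is bounded by (C5) and (C2). The remaining parts of (M) follow directly from (C1) and (C5).

Since $s\le p$ is bounded, $\sqrt s\,a_n\to0$, and Theorem 1 gives (a) and (b). If $\beta_0$ is fixed, then $\|\hat\beta-\beta_0\|=o_p(1)$ by Lemma 1, so every active coefficient is retained with probability tending to one. ∎

**Proof of Proposition 1.** Choose a constant $m$ with $c_3P(|\eta|>m)\le c_1^2/4$. We bound $E(\eta^2\|X\|^2)=\operatorname{tr}V\ge c_1p$ from above on three events that cover the sample space.

- On $\{|\eta|>m\}$, the contribution is at most $c_1p/2$, by (C5) and the Cauchy–Schwarz inequality.
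- On $\{|\eta|\le m,\ \|X\|\le p^{1/3}\}$, it is at most $m^2p^{2/3}$.
- On $\{\|X\|>p^{1/3}\}$, it is at most $c_5p^3e^{-\delta p^{1/3}}$, because summing (C6) over $j,k,l$ gives $E(\eta^2\|X\|^6e^{\delta\|X\|})\le c_5p^3$.

Thus $c_1p/2\le m^2p^{2/3}+c_5p^3e^{-\delta p^{1/3}}$, which fails for all large $p$. ∎
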